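# Exponential Dictionaries and Doubly Exponential Convergence Times in Recurrent Kernel Online Learning With Narrow Kernels

Claude

*Autonomous unpublished manuscript*

*Abstract*—We prove lower bounds for the robust recurrent kernel online learning (RRKOL) algorithm, which builds its dictionary from regressors containing its own last $d$ outputs. The bounds hold for narrow Gaussian kernels and a nearly constant effective gain, and they tolerate a small disturbance. For a constant unit target, a generic dead zone, and a kernel width below a small multiple of $1/\sqrt{\ln d}$, the algorithm creates at least $2^d$ kernels, and we give the exact number. For a gain near one, a width of order $d^{-1/2}$, and a dead zone of order $d^{-2}$, we construct exactly realizable data of period $O(d^3)$ on which the weights converge, but only after at least $2^{2^{d-3}}$ errors larger than $1/2$. Teacher forcing makes $O(d^3)$ updates on the same data. The construction also shows that deciding weight convergence on periodic data is EXPSPACE-hard.

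*Index Terms*—Kernel online learning, lower bounds, output feedback, sparsification, weight convergence.

## I. INTRODUCTION

Kernel adaptive filters represent a nonlinear system by an expansion over a dictionary of past regressors. A sparsification rule decides which regressors are stored. Engel *et al.* [2] and Richard *et al.* [3] proved that their rules give a finite dictionary on a compact set. For a feedforward filter on periodic data, the dictionary is no larger than the period.

Recurrent networks can be trained online by real-time recurrent learning (RTRL) [4], for which convergence is known for certain networks of fixed size [5]. The network may be fed its own past outputs or the measured ones. The second choice is called teacher forcing, and its benefit was already observed experimentally in [4].

The robust recurrent kernel online learning (RRKOL) algorithm of Song, Zhao, Fan, and Wang [1] combines a growing dictionary with feedback of the network's own outputs. Its weight convergence analysis assumes a bound on an equivalent disturbance, which includes the contribution of kernels not yet inserted. It also takes the dictionary to be, in normal cases, no larger than the ideal model. Both conditions depend on the trajectory of the learner. One would like to replace them by a condition on the data, such as exact realizability by a small network, and to add a useful bound on the convergence time.

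In this paper, we show that these improvements are impossible for narrow kernels and nearly constant gains.

1. A constant target can produce exponentially many kernels. With a suitable gain, it attains the packing bound on the dictionary size up to logarithmic factors, for fixed depth $d$.
2. With a gain near one and a small dead zone, realizable periodic data can require doubly exponentially many updates. The same holds for every gain and dead zone in $(0,1)$ if the kernel is exponentially narrow and the target is rescaled.
3. Deciding weight convergence is EXPSPACE-hard, already at unit gain and on realizable periodic data.

The first result uses Martin's greedy construction of de Bruijn sequences [6] and the least action principle for rotor-type walks [7]. The closest predecessor of the other two is the theorem of Chatziafratis, Roughgarden, and Wang [8] that online gradient descent on a repeated training set can simulate polynomial-space computation. Ani *et al.* [9] obtain the same power from a token that changes two-state switches as it passes them, and our logic gates are of this type. In both works, the instance lists the storage elements explicitly. Here, the learner creates exponentially many of them from data of polynomial length.

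Output-feedback networks with specially designed weights are known to be computationally universal [10]. In our examples, the dictionary starts empty and the training rule performs the computation. To our knowledge, the resulting lower bounds are new.

## II. RRKOL ALGORITHM AND TABLE MODEL

### A. Recurrent Kernel Network

We use one undelayed input $u_t$ and $d\ge2$ delayed outputs. The regressor, output, and error are

$$x_t=(u_t,y_{t-d},\dots,y_{t-1}),\qquad y_t=\sum_{i=1}^{m_t}\alpha_{t,i}k(x_t,c_i),\qquad e_t=y_t^*+\zeta_t-y_t. \tag{1}$$

Here $k(x,c)=\exp(-\|x-c\|^2/2\sigma^2)$, the target is $y_t^*$, and $\zeta_t$ is a disturbance. The dictionary starts empty, and all delay lines start at zero.

If $k(x_t,c_i)\le\mu_0$ for all $i$, then $x_t$ becomes a center with weight zero. Let $\bar\alpha_t$ and $\bar K_t$ be the weight row and kernel column after this decision.

The update direction in [1, eq. (22)] is $\bar K_t^T+\bar A_t\bar\lambda_t$. The row $\bar A_t$ is the RTRL term, and $\bar\lambda_t=\lambda_t^0\bar K_t\bar K_t^T$ for a bounded scalar $\lambda_t^0$. This direction is a multiple of $\bar K_t^T$, so the algorithm takes the form

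$$\alpha_{t+1}=\begin{cases}\bar\alpha_t+\gamma_te_t\bar K_t^T,&|e_t|\ge\varepsilon,\\ \bar\alpha_t,&|e_t|<\varepsilon,\end{cases}\qquad \gamma_t=\frac{\eta}{\rho_t}\bigl(1+\lambda_t^0\bar A_t\bar K_t\bigr). \tag{2}$$

Here $\varepsilon$ is the dead zone, $\eta$ is the learning rate, and $\rho_t$ is the normalization factor. The recurrent term is switched off, meaning $\lambda_t^0=0$, once $(m_t-1)\mu_0\ge1$.

The teacher-forced version replaces $y_{t-i}$ in $x_t$ by $y^*_{t-i}+\zeta_{t-i}$.

### B. Table Model and Assumptions

*1) Table Model:* Fix a nominal gain $\gamma\in(0,1]$. The *table run* keeps a function $F_t$, initially zero, and sets

$$z_t=(u_t,\hat y_{t-d},\dots,\hat y_{t-1}),\qquad \hat y_t=F_t(z_t),\qquad \hat e_t=y_t^*-\hat y_t. \tag{3}$$

If $|\hat e_t|\ge\varepsilon$, it adds $\gamma\hat e_t$ to the entry at $z_t$. We call $z_t$ the *cell* visited at time $t$. The teacher-forced table uses past targets in $z_t$.

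*2) Gain and Disturbance:* Define the tolerances

$$\delta=\frac{\gamma\sigma^2}{200d},\qquad \xi=\frac{\gamma\delta}{100}. \tag{4}$$

**Assumption 1:** We have $1/d\le\mu_0\le1-1/d$ and $|\zeta_t|\le\xi$. Moreover, $|\gamma_t-\gamma|\le5\xi$ at every update time $t$ for which $\bigl|\|\bar K_s\|^2-1\bigr|\le2\xi$ for all $s\le t$.

*Remark 1:* The gain condition holds for $\gamma_t\equiv\gamma$. With the recurrent term off, it also holds for a normalization

$$\rho_t=\nu\rho_{t-1}+\max\{\bar\rho,\theta\|\bar K_t\|^2\},\qquad 0\le\nu<1,$$

with positive constants $\bar\rho,\theta$, started at $\rho_0=\max\{\bar\rho,\theta\}/(1-\nu)$. Indeed, $\rho_t/\rho_0$ then lies in $[1-2\xi,1+2\xi]$, and we take $\gamma=\eta/\rho_0$. The recurrent term is treated in Remarks 2 and 4.

## III. SPARSIFICATION AND WEIGHT CONVERGENCE: LOWER BOUNDS

We first show that the Gaussian network follows the table run for all time. Each update perturbs every weight, so we must control the accumulation of these perturbations.

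### A. Error Analysis

**Proposition 1:** Let Assumption 1 hold. Suppose that the table run visits finitely many cells, that $|F_t|\le1$ and $|\hat e_t|\le1$, and that distinct values of any one coordinate of $z_t$ differ by at least $\Delta$. Let $\tau\ge1$ and

$$\sigma\le\Delta\le1,\qquad \Delta^2\ge4\sigma^2\ln\left[\tau\Bigl(\frac{500d}{\gamma\sigma}\Bigr)^2\right]. \tag{5}$$

Assume one of the following conditions.

- **a)** No cell is updated more than $\tau$ times, and $\bigl||\hat e_t|-\varepsilon\bigr|>\delta$ for all $t$.
- **b)** We have $\gamma=1$, $y_t^*\in\{0,1\}$, and $\varepsilon=\delta/2$. At each time $t\le T:=\sup\{s:\hat e_s\ne0\}$, every cell visited so far has been visited within the last $\tau$ steps.

Then $|e_t-\hat e_t|\le\delta$ for all $t$, and a center is inserted exactly when a cell is visited for the first time.

Under a), the network and the table update at the same times. Under b), the network updates at most once per cell after time $T$, and its weights converge if and only if $T<\infty$. All of this also holds for the teacher-forced network and table.

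**Proof:** We prove by induction that, before step $t$:

- all past outputs satisfy $|y_s-\hat y_s|\le\delta$;
- the centers are the regressors $c(z)$ at the first visits to the cells $z$;
- the difference $\omega(z)$ between the weight of $c(z)$ and $F_t(z)$ satisfies $|\omega(z)|\le\delta-5\xi$.

The feedback coordinates of every regressor up to time $t$ are then within $\delta$ of those of its cell. Under teacher forcing, this follows from $|\zeta_s|\le\xi$ instead, and the rest of the proof is unchanged.

If $z_t$ has been visited before, then

$$1-k(x_t,c(z_t))\le 2d\delta^2/\sigma^2=\xi. \tag{6}$$

For $z\ne z_t$, the inequality $\delta\le\Delta/8$ gives $\|x_t-c(z)\|\ge\frac34\|z_t-z\|$. Hence

$$k(x_t,c(z))\le B(z_t,z):=\exp(-\|z_t-z\|^2/4\sigma^2). \tag{7}$$

Put $\kappa=e^{-\Delta^2/4\sigma^2}$. Summing one coordinate at a time and using (5), we obtain, for every cell $z$ of the run,

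$$\sum_{z'\ne z}B(z,z')\le\Bigl(1+2\sum_{j\ge1}\kappa^{j^2}\Bigr)^{d+1}-1\le12d\kappa\le\xi/\tau. \tag{8}$$

Since $\xi<\mu_0<1-\xi$, a center is inserted exactly when $z_t$ is new. In that case $\omega(z_t)=0$.

In both cases, $\bigl|\|\bar K_t\|^2-1\bigr|\le2\xi$, so the gain bound in Assumption 1 applies. All weights have modulus at most 2, and therefore

$$|y_t-\hat y_t-\omega(z_t)|\le4\xi,\qquad |e_t-\hat e_t+\omega(z_t)|\le5\xi. \tag{9}$$

Thus $|y_t-\hat y_t|\le\delta$, $|e_t-\hat e_t|\le\delta$, and $|e_t|\le2$.

Suppose that the network updates and that the table entry changes by $\gamma\hat e_t$, possibly zero. Since $|\gamma_tk(x_t,c(z_t))-\gamma|\le6\xi$, the effect is

$$\omega(z_t)\leftarrow(1-\gamma)\omega(z_t)+r_t,\qquad |r_t|\le17\xi. \tag{10}$$

Every other $\omega(z)$ changes by at most $4B(z_t,z)$. We call this change leakage.

Under a), the margin ensures that both runs update at the same times. By (8), the total leakage into a cell is at most $4\xi$. Summing (10) geometrically gives

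$$|\omega(z)|\le17\xi/\gamma+4\xi\le\delta-5\xi,$$

which closes the induction.

Under b), we have $\delta=100\xi$, $\varepsilon=50\xi$, and $\hat e_t\in\{0,\pm1\}$. The network updates whenever $\hat e_t\neq0$, and (10) applies at every network update. After a visit with an update, $|\omega(z_t)|\le17\xi$. After a visit without one, (9) gives $|\omega(z_t)|\le55\xi$. Each step causes leakage of at most $4\xi/\tau$ into a cell, so $|\omega|\le59\xi$ up to time $T$.

After $T$, as long as no cell has been updated twice, the further leakage into any cell is at most $4\xi$. Thus $|\omega|\le63\xi$ at all cells, and $|\omega|\le21\xi$ at cells already updated after $T$. At such a cell, (9) gives $|e_t|\le26\xi<\varepsilon$, so a second update never occurs. This closes the induction.

If $T<\infty$, there are finitely many updates. If $T=\infty$, some weight changes by at least $1-2\delta$ infinitely often. ∎

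### B. Dictionary Growth for a Constant Target

**Proposition 2:** Let $u_t\equiv0$ and $y_t^*\equiv1$. Fix $\gamma\in(0,1]$ and a dead zone $\varepsilon\in(0,1)$ that is not an integer power of $1-\gamma$. Let $J$ be the least positive integer with $(1-\gamma)^J<\varepsilon$.

There is $c_0=c_0(\gamma,\varepsilon)>0$ such that, under Assumption 1 and for $\sigma\le c_0/\sqrt{\ln d}$, algorithm (2) creates exactly $(J+1)^d$ kernels and makes exactly $J(J+1)^d$ updates. The teacher-forced version creates $d+1$ kernels and makes $d+J$ updates.

**Proof:** On successive visits, a cell outputs $1-(1-\gamma)^j$ for $j=0,\dots,J$, with the convention $0^0=1$. It then repeats the last value. Label these values $0,\dots,J$.

The delay line performs a walk on the de Bruijn graph with vertex set $\{0,\dots,J\}^d$. The edge labeled $j$ deletes the oldest letter and appends $j$. Every vertex has $J+1$ incoming edges, and the $i$th departure from a vertex uses the label $\min(i-1,J)$. Let $r=(J,\dots,J)$.

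Following Martin [6], first consider an auxiliary walk with the same rule that starts at $r$ and stops at its $J$th return to $r$. It repeats no edge. Indeed, the first repetition would be the $(J+2)$th departure from a vertex other than $r$, which would require $J+2$ distinct incoming edges. The walk therefore stops, having used all $J$ nonloop edges into $r$.

Call a vertex $w\ne r$ *full* if this walk uses its outgoing edge labeled $J$. A full vertex is visited $J+1$ times, so all its incoming edges are used. Hence, if the edge labeled $J$ leads from $w\neq r$ to $r$ or to a full vertex, then $w$ is full. Following the label $J$ from any vertex leads to $r$, so every $w\ne r$ is full.

Now let $V(w)$ be the number of visits to $w$ in the actual walk. Labels below $J$ are used finitely often, so this walk eventually stays at $r$, and $V(r)=\infty$.

We compare the two walks by the least action argument [7]. Suppose that the auxiliary walk visits some vertex $w\ne r$ more than $V(w)$ times, and consider the first moment at which this happens. Up to then, it has left each vertex at most as often as the actual walk does in total. It has therefore used each edge at most as often, so it has arrived at $w$ at most $V(w)$ times. This is a contradiction.

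Thus $V(w)\ge J+1$ for all $w$, and each of the $(J+1)^d$ cells is updated exactly $J$ times. The teacher-forced table visits $d$ start-up cells once each and then stays in one cell, which it updates $J$ times.

Apply Proposition 1a) with $\tau=J$ and $\Delta=\gamma(1-\gamma)^{J-1}$. The errors $(1-\gamma)^j$ have a fixed positive distance from $\varepsilon$. For small $c_0$, this distance exceeds $\delta$ and (5) holds. ∎

*Remark 2:* In this run, the recurrent term is off after step $d+2$, because there are then $d+1$ centers. That term is the gradient of the network at $x_t$ multiplied by past sensitivities. The gradient vanishes at steps 1 and 2. Steps $3,\dots,d+2$ visit new cells, so (7) and (8) bound it by $O(d^2\sigma^{-2}\kappa)$. The sensitivities therefore stay bounded, and reducing $c_0$ makes $|\lambda_t^0\bar A_t\bar K_t|$ an arbitrarily small fraction of $\xi$.

*Remark 3:* Fix $d$ and $\mu_0$, and let $\sigma\to0$. By volume comparison, every coherence dictionary in a fixed bounded subset of $\mathbb R^d$ has $O(\sigma^{-d})$ centers. Take $\varepsilon=1/2$ and $J=\lfloor1/(\sigma\ln(1/\sigma))\rfloor$, and define $\gamma$ by $(1-\gamma)^{J-1/2}=1/2$. Then $\gamma$, $\Delta$, and the dead-zone margin all have order $1/J$, so Proposition 1a) applies for small $\sigma$. The constant target produces at least $(\sigma\ln(1/\sigma))^{-d}$ centers. The exponent in the packing bound is thus sharp even for this signal.

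### C. Computation by Weight Updates

We now use integer inputs, called symbols, and write $\circ=0$ and $h=1$. The plant is

$$y_t^*=\begin{cases}0,&u_t=\circ,\\ 1-\max_{1\le i\le d}y^*_{t-i},&u_t=h,\\ \max_{1\le i\le d}y^*_{t-i},&\text{otherwise.}\end{cases} \tag{11}$$

In this subsection, $\gamma=1$ and $0<\varepsilon<1$. At each step, the table outputs the bit in the current cell and overwrites it with the target.

Let $d\ge4$ and $n=d-3$. A *sweeping machine* has memory bits $M(v)$, $v\in\{0,1\}^n$, and a register $q$, all initially zero. In each sweep, it takes the addresses $v$ in increasing order. At each address, a Boolean circuit $\Phi$ maps $(v,M(v),q)$ to a new value of $M(v)$, a new value of $q$, and a halting bit. Sweeps repeat until the halting bit is 1. Let $S$ be the total number of gates and wires of $\Phi$.

**Proposition 3:** From $d$ and $\Phi$, one can construct in time polynomial in $d$ and $S$ an input of period $p=O(d^3+dS)$, with values in $\{0,\dots,p\}$, for which the following hold.

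1. The response (11) has period $p$.
2. The table makes finitely many errors if and only if the machine halts.
3. If the machine halts in sweep $L$, the table makes at least $L$ errors, all by time $4^dpL$.
4. The revisit condition in Proposition 1b) holds with $\tau=4^dp$.

**Proof:**

*1) Blocks:* The input is a concatenation of blocks. Each block is a string followed by $d$ copies of $\circ$, which we leave unwritten. Cells with input $\circ$ always hold 0. Hence the delay lines of the plant and the table are zero at the start of every block, which proves claim 1.

We use three kinds of blocks, where $s\notin\{\circ,h\}$ and powers denote repetition.

| Block | Targets given by (11) |
|---|---|
| A string without $h$ | All 0 |
| $hsh$ | $1,1,0$ |
| $hhs^i$, with $1\le i\le d-1$ | $1,0,1,\dots,1$ |

Write $\langle s|w\rangle$ for the cell with input $s$ and delay line $w$, and also for its content. Lines are written with the oldest bit first and leading zeros omitted. Write $[s]$ for the cell with input $s$ and zero line.

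Until the event in step 5, we have $[h]=0$ between blocks. Direct inspection gives the following effects.

- The one-symbol block $s$ clears $[s]$.
- If $[s]=0$, the block $hsh$ outputs $0,0,1$. Its only net effect is to set $[s]=1$.
- The prefix $hh$ outputs $0,1$ and leaves $[h]=0$.

Reserve a symbol $g$. For a string $\pi$ without $h$, let $E_0(\pi)$ denote the two blocks $hgh$ and $g\pi$. They leave $[g]=0$. For $\pi=s^i$, let $E_1(\pi)$ denote the block $hh\pi$. In $E_b(\pi)$, the string $\pi$ is entered with line $1$, and all its targets equal $b$.

*2) Boolean Circuits:* A variable is a further symbol $a$, with value $[a]$. Define

$$\mathrm{SET}(a):\qquad a;\quad hah;\quad E_1(a);\quad E_0(\circ^{d-1}a).$$

This makes $[a]=\langle a|1\rangle=1$. Its last block serves only to visit $\langle a|10^{d-1}\rangle$.

Let $[a]=x$. The block $aa'$ clears $[a]$ and then visits $[a']$ if $x=0$, or $\langle a'|1\rangle$ if $x=1$. Its effect is

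$$[a']\leftarrow[a']\wedge x,\qquad \langle a'|1\rangle\leftarrow\langle a'|1\rangle\wedge\neg x. \tag{12}$$

Next, consider $E_0(\pi\circ^{d-1}a)$, and let $y$ be the last output during $\pi$. The final symbol is read with line $y0^{d-1}$, so

$$[a]\leftarrow[a]\wedge y. \tag{13}$$

Consequently, if $[a]=x$, the sequence

$$\mathrm{SET}(a');\quad \mathrm{SET}(a'');\quad aa';\quad E_0(a'\circ^{d-1}a'')$$

produces $[a']=x$ and $[a'']=\neg x$. This moves and negates a bit. Applying it again to $a''$ gives a second copy of $x$. Equation (12) supplies AND, while SET and clearing supply constants.

Any Boolean circuit can therefore be evaluated by a fixed list of blocks of length proportional to its size. Every variable that receives a value undergoes SET in this list.

*3) Memory:* Reserve a symbol $P$. The cells

$$N(w)=\langle P|1w\rangle,\qquad |w|\le d-2,$$

form a binary tree with root $\langle P|1\rangle$. For $1\le i\le d-1$, the *walk* $W_i^b=E_b(P^i)$ starts at the root, follows the stored bits through $i$ nodes, and overwrites each of them with $b$.

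We store $M(v)$ in the leaf $N(0v)$ of the left subtree. The right subtree absorbs the walks that should have no effect. For $2\le i\le d-1$ and a flag variable $a$, define the *conditional walks*

$$\begin{aligned}
C_i^0(a):&\quad \mathrm{SET}(P);\ \ aP;\ \ W_i^0,\\
C_i^1(a):&\quad \mathrm{SET}(P);\ \ W_2^1;\dots;W_{d-1}^1;\ \ aP;\ \ W_i^1;\ \ W_{d-1}^0.
\end{aligned}$$

By (12), the block $aP$ leaves the negation of the flag at the root. The following walk enters the left subtree exactly when the flag is 1.

Both operations preserve the property that the right subtree is entirely zero. This is immediate for $C_i^0$. In $C_i^1$, the preparatory walks put ones on the rightmost path and nowhere else. The walk $W_i^1$ either follows that path or enters the left subtree, and in both cases it leaves 1 at the root. The last walk then clears the rightmost path.

A walk destroys the path that it follows, so the path to a leaf must be rebuilt before each access. For an address $v=v_1\cdots v_n$, define sequences of walks into the left subtree by

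$$R_0=\text{empty},\qquad R_l=R_{l-1};\ W_{l+1}^{v_l};\ R_{l-1}. \tag{14}$$

From any initial contents, $R_l$ establishes

$$N(0v_1\cdots v_{i-1})=v_i,\qquad 1\le i\le l.$$

Indeed, by induction, the first copy of $R_{l-1}$ directs the middle walk to $N(0v_1\cdots v_{l-1})$, where it writes $v_l$. The second copy restores the shallower nodes without reaching this one.

Thus $R_n$ consists of $2^n-1$ walks, changes no leaf, and directs the next walk of length $d-1$ to $M(v)$. Its $j$th walk is $W_{l+1}^{v_l}$, where $2^{l-1}$ is the largest power of 2 dividing $j$.

*4) One Period:* A controller activates one walk per period. It makes three accesses to each address $v$, each consisting of $R_n$ followed by a walk of length $d-1$.

- The first access reads $M(v)$ and writes 0. The controller then applies $\Phi$.
- The second writes 1.
- The third writes the new value of $M(v)$.

To read the leaf, we replace $W_{d-1}^0$ in $C_{d-1}^0$ by

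$$\mathrm{SET}(a_{\rm out});\quad E_0(P^{d-1}\circ^{d-1}a_{\rm out})$$

and use (13). A sweep takes $3\cdot4^n$ periods.

The controller stores $v$, the position within the current access, the access number, the bit to be written, and $q$. Encode its initial state by zeros. Its flags and next state are computed by circuits of size $O(d^2+S)$. One period consists of the following parts, in order.

- Present $d+1$ one-symbol blocks with distinct symbols used nowhere else.
- Compute a flag $a_{i,b}$ for each conditional walk.
- For each $(i,b)$, perform $C_i^b$ first with a constant zero flag and then with $a_{i,b}$.
- Compute the halting bit $[f]$ and the next state, and move that state into the state variables.
- Present the block $hfh$.

There are $O(d^2+S)$ blocks, each of length $O(d)$. If $[f]=0$, the last block only sets $[f]$, which is recomputed before its next use. The table therefore simulates the machine until it halts.

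Every period up to then contains errors, since $hgh$ has outputs $0,0,1$ and targets $1,1,0$. In particular, a machine that never halts causes infinitely many errors.

*5) Halting:* If $[f]=1$, the second $h$ in $hfh$ visits $\langle h|1\rangle$. It fails to clear $[h]$, which remains 1.

From then on, every block beginning with $h$ first outputs 1 and preserves $[h]=1$. Its other nonidle symbols, of which there are at most $d$, see a nonzero line. Hence no cell $[s]$ with $s\ne h$ is set again. Each symbol $s\notin\{\circ,h\}$ begins some block without $h$, so all these cells are zero after one period.

Thereafter, blocks without $h$ output only zeros, which is correct. At a nonzero line, the target is always 0 for $\circ$ and $h$, and always 1 for every other symbol. Each cell now receives a fixed target.

By induction, in the $j$th further period, the first $j$ outputs of every block are correct: once a correct prefix has led to a cell, that cell holds the correct bit permanently. Blocks containing $h$ have at most $d+1$ nonidle symbols. All errors therefore occur within $d+1$ periods after halting. Since $3\cdot4^n+d+1\le4^d$, claims 2 and 3 follow.

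*6) Revisits:* We show that every cell used before the halting block is visited in every complete sweep.

The cells $[h]$, $[g]$, and those of the opening symbols are visited in every period. For a variable $a$, the only cells used are $[a]$, $\langle a|1\rangle$, and $\langle a|10^{d-1}\rangle$, and SET visits all three. The same applies to $P$, apart from its tree nodes.

Every walk into the right subtree recurs, with the same outputs, in the zero-flag operations of each period. Every node of the left subtree lies on the path to a leaf, and each sweep accesses all leaves.

It remains to consider cells with input $\circ$. Their lines are windows of $0^dw0^d$, where $w$ is the output word of the initial nonidle part of a block. The final symbol in (13), or in SET, adds only the cases $w=0$ and $w=1$.

Up to leading and trailing zeros, $w$ is empty, $1$, $11$, or the output of a walk. The first three words and all right-subtree outputs occur in each period. A left-subtree output, padded with zeros, has the form $10vy$ with $v\in\{0,1\}^n$ and $y\in\{0,1\}$. The second and third accesses to $v$ output $10v0$ and $10v1$, respectively. All these windows therefore recur in each sweep.

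Up to the last error, the time since the latest visit to any used cell is thus at most $(6\cdot4^n+d+2)p<4^dp$. This proves claim 4. ∎

### D. Weight Convergence

**Proposition 4:** There is an absolute constant $c_1>0$ such that, for every $d\ge4$, some input of period $p=O(d^3)$ to plant (11) has the following properties.

1. For $\sigma\le c_1/\sqrt d$, the response is generated exactly by a fixed recurrent network (1) with at most $p$ kernels and weights of modulus at most 2.
2. Let Assumption 1 hold with $\gamma=1$, $\sigma\le c_1/\sqrt d$, and $\varepsilon=\sigma^2/(400d)$. The weights of (2) eventually become constant, but
$$\#\{t:|e_t|>1/2\}\ge2^{2^{d-3}}. \tag{15}$$
The teacher-forced version creates at most $p$ kernels and makes at most $2p$ updates.
3. For every $\gamma,\varepsilon\in(0,1)$, there are an affine rescaling of the target and a constant $c_2(\gamma,\varepsilon)>0$ with the following property. Under Assumption 1 and for $\sigma\le c_2\,2^{-d/2}$, the number of updates is finite and at least $2^{2^{d-3}}$.

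**Proof:** Let the memory represent a binary integer with $2^n$ digits. In each sweep, the machine adds one, keeping the carry in $q$, and it halts on overflow. Its circuit has size $O(d)$, and it halts in sweep $L=2^{2^n}$. Take the input from Proposition 3. For small $c_1$, condition (5) holds with $\gamma=\Delta=1$ and $\tau=4^dp$.

There are at most $p$ distinct true regressors $(u_t,y^*_{t-d},\dots,y^*_{t-1})$, and each determines its target. By (8), their Gram matrix has unit diagonal and off-diagonal row sums at most $1/2$. The Neumann series gives interpolating weights of modulus at most 2. By induction on $t$, the resulting recurrent network reproduces the response. This proves claim 1.

Propositions 1b) and 3 give convergence and (15). The teacher-forced table has at most $p$ cells and makes no errors after the first period. By Proposition 1b), its network makes at most $p$ further updates. This proves claim 2.

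For claim 3, choose $Y$ with

$$\varepsilon<Y<\min\{1,\varepsilon/(1-\gamma)\}.$$

Replace target 1 by $Y$ and target 0 by $-(1-\gamma)Y$. Represent the stored bits 0 and 1 by $0$ and $\gamma Y$.

If the stored bit agrees with the original target, the error has modulus $(1-\gamma)Y<\varepsilon$, and the entry is unchanged. Otherwise, the error has modulus $Y>\varepsilon$, and the update flips the stored bit exactly. The table run is therefore a rescaled copy of the previous one.

Apply Proposition 1a) with $\Delta=\gamma Y$ and $\tau=4^dpL$. Since $\ln\tau=O(2^d)$, its conditions hold for small $c_2$. ∎

**Proposition 5:** Consider (2) with plant (11), $\gamma_t\equiv1$, $\mu_0=1/2$, and no disturbance. Given $d$ in unary, one period of the input, and rational $\sigma$ and $\varepsilon$, it is EXPSPACE-hard to decide whether the weights converge.

Hardness holds on instances that are exactly realizable as in claim 1 of Proposition 4. On these instances, the answer is the same for all gains and disturbances satisfying Assumption 1 with $\gamma=1$.

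**Proof:** Fix a language in EXPSPACE. From a word $x$, one can construct in polynomial time a one-tape Turing machine with binary alphabet that starts on a zero tape and halts exactly when $x$ belongs to the language. It stays within $2^n$ tape positions, where $n$ is polynomial in $|x|$.

Let $M$ hold the tape, and let $q$ hold the control state and head position. The circuit $\Phi$ performs one machine step when $v$ equals the head position and otherwise changes nothing. It has polynomial size, and each sweep performs at least one step.

Apply Proposition 3 with $d=n+3$. Choose a rational $\sigma$ of order $(d+\ln p)^{-1/2}$ satisfying (5) with $\Delta=1$ and $\tau=4^dp$, and set $\varepsilon=\sigma^2/(400d)$. By Proposition 1b), the weights converge exactly when the machine halts. Realizability follows as in Proposition 4. ∎

*Remark 4:* The opening blocks create at least $d+1$ centers before the first update. The switch of [1] is therefore off at every update in Propositions 4 and 5, and Remark 1 applies directly.

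*Remark 5:* The double exponential is the correct order under Proposition 1b). A binary table driven by data of period $p$ has at most $p\,2^d\,2^{p2^d}$ configurations, including its phase and delay line. If it has a last error, no configuration repeats before that error. Hence $\log_2\log_2T\le d+\log_2p+1$. For polynomial periods, this matches (15) up to $O(\log d)$ in the top exponent.

*Remark 6:* The convergence hypothesis of [1] bounds the equivalent disturbance along the learner's own trajectory. A nonhalting machine in Proposition 5 shows that exact realizability of the data cannot replace this hypothesis. Moreover, PSPACE is strictly contained in EXPSPACE by the space hierarchy theorem. No necessary and sufficient convergence condition for the problem in Proposition 5 can therefore be checked in polynomial time, or even in polynomial space.

## IV. EXAMPLES

The following values are derived from the propositions and involve no numerical simulation.

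### A. Constant Target

Take $\gamma=1$ and $\varepsilon=1/2$, so that $J=\Delta=\tau=1$. For $d=3$, the table outputs

$$0,1,0,0,0,1,1,0,0,1,1,1,0,1,0,1,1,1,\dots$$

Each of the eight zeros marks a new center. For $\sigma=0.1$, condition (5) holds for all $2\le d\le50$. At the depth $d=10$ used in [1], the algorithm creates 1024 kernels, compared with 11 under teacher forcing. At $d=50$, these numbers are $2^{50}$ and 51.

### B. Periodic Input

At $d=10$, the construction implements a 128-bit counter. Condition (5), with $\gamma=\Delta=1$ and $\tau=4^{10}p$, holds at $\sigma=1/16$ for every $p\le10^{11}$. In the regime of claim 2 of Proposition 4, the network makes at least $2^{128}$ errors larger than $1/2$ before converging. The teacher-forced network makes no such error after the first period.

## V. CONCLUSION

A kernel learner that feeds back its own outputs can turn each error into new regressors that must also be learned. For narrow kernels and nearly constant gains, this gives an exponential dictionary on a constant signal. Near unit gain and with a small dead zone, it gives doubly exponential convergence times and an EXPSPACE-hard convergence problem on realizable periodic data. The results do not cover wide kernels or strongly varying gains. For general gains below one, our doubly exponential bound requires an exponentially small width, and we do not know whether that restriction is necessary.
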